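# Sharp Degree Thresholds for Fisher Efficient Inference with Stein Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Discriminative Likelihood Estimation (DLE) fits an unnormalized model through Stein features, and its asymptotic variance never increases when features are added. We determine how far this can be pushed. We take $n$ samples from a univariate model with Gaussian tails and use polynomial features of degree about $\kappa\log n$. For $\kappa<1/2$, DLE attains the Cramér–Rao bound and its objective has a $\chi^2$ law. For $1/2<\kappa<1$, the objective is $n^{-\alpha+o(1)}$ with an explicit $\alpha<1$, so the correct model is rejected. For $\kappa>1$, the objective is infinite near the true parameter. In the middle phase we find the exact error exponent in two models. One, with an intractable normalizer, loses $\sqrt n$-consistency at $\kappa=1/2$. The Gaussian family stays efficient up to the sharp threshold $\kappa=3/4+1/(2\pi)$.

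## 1 Introduction

The maximum likelihood estimator (MLE) reaches the Cramér–Rao bound, but it needs the normalizing constant of the model. Score matching [2] and minimum Stein discrepancy estimators [3] avoid this constant, sometimes at a large cost in variance [4].

Liu, Kanamori, Jitkrittum and Chen [1] introduced DLE to close this gap. For a fixed set of $b$ Stein features, they proved consistency, asymptotic normality and a $\chi^2$ limit for the objective. They also showed that the variance decreases as the span of the features grows, and that it reaches the Cramér–Rao bound once the span contains the score. Both of their examples of exact efficiency are Gaussian. For other models they suggest polynomial features and leave the systematic choice open.

The natural route to efficiency in an intractable model is therefore to raise the degree $b$ with the sample size. We ask how fast it can be raised, and what happens beyond that rate. Let $b/\log n\to\kappa$ and define

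$$K(a):=1-\frac{\arcsin\sqrt a-\sqrt{a(1-a)}}{\pi},\qquad 0\le a\le1. \tag{1}$$

This function decreases from $1$ to $1/2$. Put $\alpha:=K^{-1}(\kappa)$ and $\kappa_*:=K(1/2)=\frac34+\frac1{2\pi}\approx0.909$. We prove the following phase diagram, in which rates are exact up to factors $n^{o_P(1)}$.

| Degree | DLE objective | Gaussian family | Intractable model (4) |
|---|---|---|---|
| $\kappa<1/2$ | $\chi^2$ law | efficient | efficient |
| $1/2<\kappa<\kappa_*$ | $n^{-\alpha}$ | efficient | error $n^{-\alpha/2}$ |
| $\kappa_*<\kappa<1$ | $n^{-\alpha}$ | error $n^{-\alpha}$ | error $n^{-\alpha/2}$ |
| $\kappa>1$ | $\infty$ near the truth | inconsistent or undefined | inconsistent or undefined |

The cause is that the fitted density ratio only has to be positive on the sample. Liu et al. note this and regard it as harmless, which it is for a correct model and fixed $b$. At logarithmic degree, a ratio can place negative mass just beyond the extreme observations and use it to inflate its values on the data.

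## 2 Background

### 2.1 Problem: DLE with a Growing Number of Features

Let $x_1,\dots,x_n$ be i.i.d. with density $q=p(\cdot\,;\theta^*)$, where

$$p(x;\theta)\propto\exp\{\theta^\top\Psi(x)\},\qquad \Psi=(x,x^2,\psi_1,\dots,\psi_{D-2})^\top,\qquad x\in\mathbb R .$$

**Assumption 1.** Each $\psi_j$ is $C^2$, with $\psi_j,\psi_j',\psi_j''$ bounded. The constant $1$ and the entries of $\Psi$ are linearly independent. The parameter space $\Theta\subset\{\theta_2<0\}$ is compact and has $\theta^*$ in its interior.

The case $D=2$ is the Gaussian family. Taking $\psi_1=\tanh$ gives a univariate version of the first experiment in [1].

**Assumption 2.** The feature function is $f(x)=(x,\dots,x^b)$, where $b\to\infty$ and $b/\log n\to\kappa\in[0,\infty)$.

Both assumptions are invariant under affine changes of $x$, so we normalize to $\theta_1^*=0$ and $\theta_2^*=-1/2$. Then $q=e^v\phi$, where $\phi(x):=e^{-x^2/2}$ and $v,v',v''$ are bounded.

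### 2.2 The Estimator

Let $\mathcal P_k$ be the polynomials of degree at most $k$. Write $\mathbb E$ for expectation under $q$ and $\mathbb E_n$ for the sample mean. The ratio model of [1] is $1+\delta^\top T_\theta f$, where $T_\theta f=f''+(\log p)'f'$. With $g=\delta^\top f'\in\mathcal P_{b-1}$, it equals $1+S_\theta g$, where

$$S_\theta g:=g'+\theta^\top\Psi'g=Sg+(\theta-\theta^*)^\top\Psi'g,\qquad Sg:=(gq)'/q .$$

DLE is defined by

$$\ell(\theta):=\sup_{g\in\mathcal P_{b-1}}\mathbb E_n\log(1+S_\theta g),\qquad \hat\theta\in\arg\min_{\Theta}\ell , \tag{2}$$

with $\log t=-\infty$ for $t\le0$. A minimizer exists because $\ell$ is lower semicontinuous. The theorems of [1] confine $\delta$ to a compact set containing the saddle point. We leave $\delta$ unrestricted, as their dual algorithm does. Problem (2) is empirical likelihood [8] for the moment conditions $\mathbb E[S_\theta g]=0$.

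## 3 Stein Features at the Edge of the Sample

**Notations:** $L:=\log n$, and $M:=\sqrt{2L}$ is the approximate size of the largest observation. "W.h.p." means with probability tending to one. Positive constants $c,C$ do not depend on $n$ and may change from line to line. We write $\mathbb E[h;A]$ for $\mathbb E[h\mathbf 1_A]$.

The loss $\lambda-\log(1+\lambda)$ is at least a constant times $\min(\lambda^2,|\lambda|)$. This suggests the weight and norm

$$w_a:=\min\{\sqrt{n^a\phi},\ n^a\phi\},\qquad \|h\|_a:=\sup_{\mathbb R}|h|w_a ,$$

which are chosen so that

$$\min(w_a^{-2},w_a^{-1})\,\phi=n^{-a}. \tag{3}$$

Below degree $K(a)L$, this norm is determined well inside the range of the sample.

**Proposition 1.** *Let $0\le a<1$ and $0<\kappa'<K(a)$. There is $R\in(\sqrt a,1)$ such that, for large $n$, every polynomial $h$ of degree at most $\kappa'L$ satisfies*

$$(1+x^2)|h(x)|w_a(x)\le n^{-c}\|h\|_a\quad(|x|\ge RM),\qquad \|h'\|_a+\|xh\|_a\le L^3\|h\|_a .$$

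Above that degree, a polynomial can outgrow $1/q$ all the way to the edge.

**Proposition 2.** *Let $0\le a<1$ and $\rho,\eta>0$. For large $n$ there is an even polynomial $W$ of degree at most $\rho K(a)L$ such that, on $[-M,M]$,*

$$n^{-\eta}\le Ww_a^{\rho}\le n^{\eta},\qquad |W'|\le L^CW,\qquad xW'/W\ge-\tfrac12 .$$

*Moreover, $xW'/W\ge(\rho-\eta)x^2$ when $(\sqrt a+\eta)M\le|x|\le M$.*

The proofs are in Sections A.1 and A.2. When $\rho-\eta>1$, the Stein feature $S(xW)$ is w.h.p. positive at every observation beyond $(\sqrt a+\eta)M$.

## 4 Phase Transitions of DLE

### 4.1 Thresholds Common to All Models

Let $s:=\Psi-\mathbb E\Psi$ be the score and $\mathcal I:=\mathbb E[ss^\top]$ the Fisher information.

**Theorem 1 (Three Phases).** *Let Assumptions 1 and 2 hold.*

*(a) If $\kappa<1/2$, then $\sqrt n(\hat\theta-\theta^*)\rightsquigarrow\mathcal N(0,\mathcal I^{-1})$. The Kolmogorov distance between the law of $2n\ell(\hat\theta)$ and $\chi^2_{b-D}$ tends to zero.*

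*(b) If $1/2<\kappa<1$, then $\ell(\hat\theta)=n^{-\alpha+o_P(1)}$ and $|\hat\theta-\theta^*|\le n^{-\alpha/2+o_P(1)}$.*

*(c) If $1<\kappa'<\kappa$, then w.h.p. $\ell(\theta)=\infty$ for all $\theta\in\Theta$ with $|\theta_2|\le\kappa'|\theta_2^*|$.*

The proof is in Sections A.3 and A.4. Part (a) gives Fisher efficiency even when no finite span contains the score. In phase (b), the $\chi^2$ test rejects the true model w.h.p.

Feature selection is also affected. The rule in Section 4.3 of [1] maximizes $n\ell(\hat\theta)-b+D$ over candidate features. Offered one degree from phase (a) and one from phase (b), it picks the latter w.h.p.

### 4.2 Fisher Efficiency in the Gaussian Family

In the Gaussian family the span contains the score as soon as $b\ge2$. This protects the estimator over part of the middle phase.

**Theorem 2 (Exact Distance to the MLE).** *Let Assumptions 1 and 2 hold with $D=2$ and $1/2<\kappa<1$. Then*

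$$|\hat\theta-\hat\theta_{\rm MLE}|=n^{-\alpha+o_P(1)} .$$

*Hence DLE is Fisher efficient if $\kappa<\kappa_*$. If $\kappa>\kappa_*$, then $|\hat\theta-\theta^*|=n^{-\alpha+o_P(1)}$ with $\alpha<1/2$.*

The proof is in Sections A.5 and A.6.

### 4.3 An Intractable Model with Threshold One Half

Consider the following model, whose normalizer has no known closed form:

$$p(x;\theta)\propto\exp\Big\{\theta_1x+\theta_2x^2+\frac{\theta_3+\theta_4x}{1+x^2}\Big\},\qquad\theta^*=(0,-\tfrac12,0,0). \tag{4}$$

**Theorem 3 (Sharpness).** *In model (4), let Assumptions 1 and 2 hold with $1/2<\kappa<1$. Then $|\hat\theta-\theta^*|=n^{-\alpha/2+o_P(1)}$.*

The proof is in Section A.7. Thus neither the constant $1/2$ in Theorem 1(a) nor the error exponent in Theorem 1(b) can be improved.

## 5 Related Works

**Efficient Stein estimation.** Ebner et al. [5] study the choice of test functions in Stein's method of moments. Nagai and Yano [6] characterize efficiency by span conditions and improve score matching by adding test functions. These analyses compare asymptotic variances, whereas our degree grows with $n$. Uehara et al. [7] obtain efficiency from a nonparametric density estimate. Our lower bounds concern DLE and do not constrain that method.

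**Empirical likelihood with many moments.** Sufficient conditions for efficiency or a $\chi^2$ approximation appear in [9–12], and our proof of Theorem 1(a) uses the standard quadratic expansion from that literature. The normalized Hermite polynomial of degree $b$ has fourth moment $9^{b+o(b)}$, so a fourth-moment condition stops at $\kappa=1/\log9\approx0.455$. We know of no earlier sharp threshold for these features, and of no error exponent beyond the range of the expansion.

**Misspecified empirical likelihood.** Schennach [13] and Ghosh and Chaudhuri [14] show that unbounded moment functions make empirical likelihood degenerate under a wrong model. Our mechanism is related. Here the model is correct, and the finite range of the sample plays the role of misspecification.

**Random positive quadrature.** The hypercontractive bound of Hayakawa, Oberhauser and Lyons [15] shows that $O(b\,8^b)$ Gaussian samples support, with probability at least one half, a positive quadrature rule exact on $\mathcal P_b$. Our results give the sharp sample size $e^{b+o(b)}$. For $\kappa<1$, the first-order conditions for the maximizer in Lemma 3 at $\theta^*$ provide such a rule. For $\kappa>1$, the proof of Theorem 1(c) gives a mean-zero polynomial that is positive on the sample.

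**Weighted polynomials.** Proposition 1 is a restricted range inequality of Mhaskar–Saff type [16]. We derive it by superposing Green functions, as in Buyarov and Rakhmanov [17].

## 6 Conclusion and Discussion

Over the models of Assumption 1, a degree tending to infinity with $\kappa<1/2$ makes DLE Fisher efficient, and no larger constant is safe. The monotonicity of the asymptotic variance in [1] therefore stops describing the estimator at a logarithmic number of features.

We have not treated multivariate models, other tails, or values of $\kappa$ exactly at the thresholds. Our results identify exponents, and lower-order terms may shift the transitions noticeably at practical sample sizes.

## References

[1] S. Liu, T. Kanamori, W. Jitkrittum, Y. Chen. Fisher efficient inference of intractable models. NeurIPS, 2019. arXiv:1805.07454.

[2] A. Hyvärinen. Estimation of non-normalized statistical models by score matching. JMLR, 2005.

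[3] A. Barp, F.-X. Briol, A. Duncan, M. Girolami, L. Mackey. Minimum Stein discrepancy estimators. NeurIPS, 2019.

[4] F. Koehler, A. Heckett, A. Risteski. Statistical efficiency of score matching: the view from isoperimetry. arXiv:2210.00726.

[5] B. Ebner, A. Fischer, R. Gaunt, B. Picker, Y. Swan. Stein's method of moments. Scand. J. Statist., 2025.

[6] M. Nagai, K. Yano. The geometry of Stein's method of moments, arXiv:2603.12843; A unified approach for estimation of unnormalized models via Stein operators, arXiv:2610.29510.

[7] M. Uehara, T. Kanamori, T. Takenouchi, T. Matsuda. Unified estimation framework for unnormalized models with statistical efficiency. arXiv:1901.07710.

[8] J. Qin, J. Lawless. Empirical likelihood and general estimating equations. Ann. Statist., 1994.

[9] S. Donald, G. Imbens, W. Newey. Empirical likelihood estimation and consistent tests with conditional moment restrictions. J. Econometrics, 2003.

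[10] N. Hjort, I. McKeague, I. Van Keilegom. Extending the scope of empirical likelihood. Ann. Statist., 2009.

[11] H. Peng, A. Schick. Empirical likelihood approach to goodness of fit testing. Bernoulli, 2013.

[12] An improved dimensional growth rate for empirical likelihood. arXiv:2612.22418.

[13] S. Schennach. Point estimation with exponentially tilted empirical likelihood. Ann. Statist., 2007.

[14] S. Ghosh, S. Chaudhuri. Maximum likelihood under constraints: degeneracies and random critical points. arXiv:1910.01396.

[15] S. Hayakawa, H. Oberhauser, T. Lyons. Hypercontractivity meets random convex hulls. arXiv:2210.05787.

[16] H. Mhaskar, E. Saff. Where does the sup norm of a weighted polynomial live? Constr. Approx., 1985.

[17] V. Buyarov, E. Rakhmanov. Families of equilibrium measures in an external field on the real axis. Sb. Math., 1999.

[18] V. Bentkus. On the dependence of the Berry–Esseen bound on dimension. J. Statist. Plann. Inference, 2003.

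[19] Z. Ditzian, V. Totik. *Moduli of Smoothness*. Springer, 1987.

# Supplementary

## A Proofs

We write $X\lesssim Y$ if, for every fixed $t>0$, w.h.p. $X\le n^tY$, uniformly over the polynomials, points and parameters under discussion. In particular, $\lesssim$ absorbs powers of $L$.

### A.1 Proof of Proposition 1

Write $w_a(Mt)=n^{-Q(t)}$, where $Q(t)=\max\{(t^2-a)/2,\ t^2-a\}$, and put

$$N(s):=\frac2\pi\int_0^s\frac{uQ'(u)}{\sqrt{s^2-u^2}}\,du .$$

Rescaling $u$ by $s$ shows that $N$ is continuous and strictly increasing, with $N(s)\le s^2$. For $s>\sqrt a$,

$$N(s)=s^2-\frac2\pi\int_0^{\sqrt a}\frac{u^2\,du}{\sqrt{s^2-u^2}} .$$

So $N$ is smooth there, and $N(1)=K(a)$.

Let $\gamma_s(z)=\log|z/s+\sqrt{z^2/s^2-1}|\ge0$ be the Green function of $\mathbb C\setminus[-s,s]$, extended by zero on $[-s,s]$. Integration by parts and Tonelli's theorem give, for $t>0$,

$$\int_0^t\gamma_s(t)\,dN(s)=\int_0^t\frac{tN(s)\,ds}{s\sqrt{t^2-s^2}}=Q(t)-Q(0). \tag{5}$$

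The last step uses $\int_u^t s^{-1}[(t^2-s^2)(s^2-u^2)]^{-1/2}ds=\pi/(2ut)$.

Define $G_R(z):=Q(0)+\int_0^R\gamma_s(z)\,dN(s)$. This function is continuous, is harmonic off $[-R,R]$, equals $Q$ on $[-R,R]$, and is $N(R)\log|z|+O(1)$ at infinity. If $\deg h\le N(R)L$, the maximum principle for $\log|h(Mz)|-LG_R(z)$ gives

$$|h(Mz)|\le n^{G_R(z)}\max_{|x|\le RM}|h|w_a\qquad(z\in\mathbb C). \tag{6}$$

Choose $\sqrt a<R_0<R<1$ with $N(R_0)>\kappa'$. For real $|t|\ge R$, (5) gives

$$Q(t)-G_{R_0}(t)\ge\int_{R_0}^R\gamma_s(R)\,dN(s)>0 .$$

Applying (6) with $R_0$ to $(1+x^2)h$ proves the first claim, and hence $\|xh\|_a\le M\|h\|_a$.

The first claim also shows that $\|h'\|_a$ is attained in $[-RM,RM]$. There $w_a$ varies by a bounded factor on intervals of length $1/M$. Markov's polynomial inequality on such an interval gives $\|h'\|_a\le CML^2\|h\|_a$. ∎

### A.2 Proof of Proposition 2

Fix a large integer $k$. For $1\le i\le k$, let $s_i=i/k$ and $N_i=N(s_i)-N(s_i-1/k)$. Let $j_i$ be the largest even integer not exceeding $\rho N_iL$. With $\mathsf T_j$ the Chebyshev polynomials, set

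$$W(Mt):=n^{\rho Q(0)}\prod_{i=1}^k\big(L^3+\mathsf T_{j_i}(t/s_i)\big).$$

The degree is at most $\rho K(a)L$. By symmetry, consider $0\le t\le1$.

The logarithm of factor $i$ is $j_i\gamma_{s_i}(t)+O(\log L)$. As $k\to\infty$, (5) and dominated convergence give $\sum_iN_i\gamma_{s_i}(t)\to Q(t)-Q(0)$. The convergence is uniform because the functions are monotone and the limit is continuous. This proves the two-sided bound on $W$.

The inequality $|\mathsf T_j'|\le j^2\max(1,|\mathsf T_j|)$ gives $|W'|\le L^CW$. The logarithmic derivative of factor $i$ in $t$ is $o(1)$ for $t\le s_i$ and nonnegative for $t\ge s_i$. Hence $xW'/W\ge-1/2$.

For $t\ge s_i+1/k$, that derivative is $(1+o(1))j_i/\sqrt{t^2-s_i^2}$. So for $t\ge\sqrt a+\eta$,

$$\frac{d}{dt}\log W(Mt)\ge\rho L\Big(\int_0^{t-2/k}\frac{dN(s)}{\sqrt{t^2-s^2}}-o(1)\Big).$$

Differentiating (5) shows that the integral over $[0,t]$ equals $2t$. The omitted part is $O(k^{-1/2})$, because $N$ is smooth near $t$. Since $2Lt^2=x^2$, the last claim follows for large $k$. ∎

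### A.3 Three Lemmas

**Lemma 1.** *Fix $R\in(0,1)$ and let $B=RM$. W.h.p. the following hold.*

*(i) $\max_i|x_i|\le M$ and $\mathbb E_n[1/\phi]\le L$.*

*(ii) For all $u\in C^1$, $\ |(\mathbb E_n-\mathbb E)[u;|x|\le B]|\le Ln^{-1/2}\max_{|x|\le B}(|u|+|u'|)\sqrt\phi$.*

*(iii) Every interval $I\subset[-B,B]$ with $n^{-c}\le|I|\le1/M$ has empirical mass at least $c|I|\max_I\phi$.*

*(iv) Fix $a,\kappa'$ as in Proposition 1. Whenever $\deg h\le\kappa'L$ and $|\beta|+|\beta'|\le1$, we have $|(\mathbb E_n-\mathbb E)[\beta h]|\le n^{-a-c}\|h\|_a$.*

*Proof.* Part (i) follows from $n\Pr(|x_1|>M)\le C/M$ and $\mathbb E[1/\phi;|x|\le M]\le CM$.

Let $F$ be the empirical distribution function minus the true one. The mean of $|F(x)|$ is at most $C\sqrt{\phi(x)/n}$. By Markov's inequality, w.h.p.

$$\int_{-B}^B\frac{|F|}{\sqrt\phi}\,dx+\frac{|F(B)|+|F(-B)|}{\sqrt{\phi(B)}}\le Ln^{-1/2}.$$

Integration by parts gives (ii). For (iii), apply (ii) to a bump function supported on $I$, and use $n\phi\ge n^{1-R^2}$ on $[-B,B]$.

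For any $R>\sqrt a$,

$$\sqrt{\phi/n}\,/\,w_a\le n^{-a-(1-R^2)/2}\quad\text{on }[-B,B]. \tag{7}$$

For (iv), take $R$ from Proposition 1. On $[-B,B]$, use (ii) and (7). Outside, use (i) and the bound $|h|\le n^{-a-c}\|h\|_a/((1+x^2)\phi)$. ∎

**Lemma 2.** *Uniformly over $\Theta$, $\ |\theta-\theta^*|^2\lesssim\ell(\theta)+1/n$.*

*Proof.* Polynomials are dense in $L^2(q)$, and the entries of $\Psi'$ are linearly independent. So for some fixed $k$, the vector $\mathbf g=(1,\dots,x^k)^\top$ makes $\mathbb E[\mathbf g\Psi'^\top]$ have full column rank. Thus $\mathbf m:=\mathbb E_nS_\theta\mathbf g$ satisfies $|\mathbf m|\ge c|\theta-\theta^*|-Ln^{-1/2}$ w.h.p.

On the sample, $|S_\theta\mathbf g|\le\Lambda:=CM^{k+1}$. Take $g=\mathbf m^\top\mathbf g/(2\Lambda^2)$. Since $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, we get $\ell(\theta)\ge|\mathbf m|^2/(4\Lambda^2)$. ∎

**Lemma 3.** *Let $0<a<1$, $\kappa<K(a)$ and $\eta>0$. W.h.p., for all $|\theta-\theta^*|\le n^{-a/2-\eta}$, the supremum in (2) is attained at a unique $g$. Moreover $\|g\|_a\le1$, $\ell(\theta)\le n^{-a}$, and $\ell$ is differentiable at $\theta$.*

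*Proof.* Take $B=RM$ from Proposition 1, and let $\|g\|_a=1$. The norm is attained at a point $x_0$, say in $[0,B]$. We have

$$(gq)(x_0)=(gq)(B)-\int_{x_0}^B(Sg)\,q .$$

The function $\phi/w_a$ is nonincreasing on $[0,\infty)$, and $|g(B)|w_a(B)\le n^{-c}$. Therefore

$$\|g\|_a\le CM\max_{|x|\le B}|Sg|w_a . \tag{8}$$

Put $\lambda=S_\theta g$. By (8), $\max_{|x|\le B}|\lambda|w_a\ge c/M$. By Proposition 1, $|\lambda'|w_a\le L^C$. So $|\lambda|w_a\ge L^{-1}$ on a subinterval of $[-B,B]$ of length $L^{-C}$. Lemma 1(iii) and (3) give

$$\mathbb E_n[\lambda-\log(1+\lambda)]\ge L^{-C}n^{-a}.$$

On the other hand, Lemma 1(i) gives $\mathbb E_n[1/w_a]\lesssim n^{-a/2}$. Together with $\mathbb E[Sg]=0$ and Lemma 1(iv), this yields

$$|\mathbb E_n\lambda|\le|(\mathbb E_n-\mathbb E)Sg|+CM|\theta-\theta^*|\,\mathbb E_n[1/w_a]\le n^{-a-c}.$$

The concave objective is thus negative on the sphere $\|g\|_a=1$ and zero at the origin. Its maximum is attained inside the sphere, where the objective is at most $\mathbb E_n\lambda\le n^{-a}$.

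We also showed that no nonzero $g$ has $S_\theta g$ vanishing on the sample. So the Hessian is negative definite, which gives uniqueness. The implicit function theorem gives differentiability. ∎

### A.4 Proof of Theorem 1

**Part (a).** Choose $\mathbf g=(g_1,\dots,g_b)^\top$ so that $\mathbf e=S\mathbf g$ is orthonormal in $L^2(q)$. Integrate $(g_jq)'=e_jq$ over the nearer tail and apply Cauchy–Schwarz. This gives $|g_j|\le C/\sqrt\phi$. As in Section A.1, Markov's polynomial inequality then gives $|g_j'|\le L^C/\sqrt\phi$ on $[-M,M]$.

Since $2\kappa<1=K(0)$, Proposition 1 and Lemma 1(iv) apply with $a=0$ to all products of two of the polynomials $1,g_j,g_j',xg_j$. They yield, w.h.p.,

$$\mathbb E_n[\mathbf e\mathbf e^\top]=\mathrm{Id}+O(n^{-c}),\qquad\mathbb E_n[\mathbf g\Psi'^\top]=J+O(n^{-c}),$$

$$\max_{|x|\le M}(|\mathbf e|+|\mathbf g|)\le n^{1/2-c},\qquad\mathbb E[|\mathbf e|^2;|x|>M]\le n^{-c}.$$

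Here $J:=\mathbb E[\mathbf g\Psi'^\top]=-\mathbb E[\mathbf es^\top]$ has bounded norm. Let $Z=\sqrt n\,\mathbb E_n\mathbf e$, so that $|Z|\le L$ w.h.p.

Fix a sufficiently small $\eta>0$. For $\theta=\theta^*+u/\sqrt n$, $|u|\le n^\eta$ and $|t|\le n^{2\eta}$, Taylor expansion gives

$$n\,\mathbb E_n\log(1+n^{-1/2}t^\top S_\theta\mathbf g)=t^\top(Z+Ju)-|t|^2/2+O(n^{-c}).$$

By concavity in $t$,

$$2n\ell(\theta)=|Z+Ju|^2+O(n^{-c}). \tag{9}$$

The case $u=0$ and Lemma 2 show that w.h.p. $\hat u:=\sqrt n(\hat\theta-\theta^*)$ lies in the range where (9) holds.

Next, the functions $Sg$ with polynomial $g$ are dense among the mean-zero functions in $L^2(q)$. Indeed, $S$ is bounded from the Gaussian Sobolev space $H^1$ to $L^2(q)$, and polynomials are dense in $H^1$. So a function $h$ orthogonal to all such $Sg$ satisfies $\int h\,(gq)'=0$ for every $g\in C_c^1$, and is constant.

Let $\Pi$ be the projection onto the span of $\mathbf e$. Then $\Pi s\to s$ in $L^2(q)$, $J^\top J\to\mathcal I$, and $-J^\top Z=\sqrt n\,\mathbb E_n\Pi s$. Minimizing (9) gives

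$$\hat u=\mathcal I^{-1}\sqrt n\,\mathbb E_ns+o_P(1),$$

which proves efficiency. It also shows that $2n\ell(\hat\theta)$ is, up to $o_P(1)$, the squared norm of a deterministic projection of $Z$ of rank $b-D$.

Bentkus [18] proved the following for i.i.d. centered isotropic vectors $\xi_i\in\mathbb R^b$. Uniformly over convex sets, the law of $n^{-1/2}\sum_i\xi_i$ is within $Cb^{1/4}n^{-1/2}\mathbb E|\xi_1|^3$ of the standard normal law.

The vector $\mathbf e\mathbf 1_{|x|\le M}$ agrees with $\mathbf e$ on the sample w.h.p. It has mean $O(n^{-1/2-c})$, covariance $\mathrm{Id}+O(n^{-c})$ and third absolute moment at most $bn^{1/2-c}$. Applying Bentkus's bound after standardization proves the $\chi^2$ claim.

**Part (b).** Lemma 3, applied for each $a<\alpha$, gives $\ell(\hat\theta)\le\ell(\theta^*)\lesssim n^{-\alpha}$. Lemma 2 then bounds $|\hat\theta-\theta^*|$.

For the lower bound, fix $a\in(\alpha,1)$ and put $\epsilon=n^{-a}$. Take $\eta>0$ with $a+19\eta<1$ and $(1+2\eta)K(a)<\kappa$. If $|\theta-\theta^*|>n^{-9\eta}\sqrt\epsilon$, Lemma 2 gives $\ell(\theta)\gtrsim n^{-18\eta}\epsilon$.

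For the remaining $\theta$, take $W$ from Proposition 2 with $\rho=1+2\eta$. Then $n^{-3\eta}\le Ww_a\le n^{3\eta}$ on $[-M,M]$. Put $g=xW$, $\lambda=S_\theta g$ and $B=(\sqrt a+\eta)M$. On $B\le|x|\le M$,

$$\lambda=W\,(1+xW'/W+x\theta^\top\Psi')>0 .$$

On $[-B,B]$ we have $\epsilon/\phi\le n^{3\eta}$, and hence

$$|\lambda|+|\Psi'g|\le n^{5\eta}\sqrt{\epsilon/\phi}\le n^{7\eta}.$$

In particular, $\mathbb E_n[\lambda^2;|x|\le B]\le Ln^{10\eta}\epsilon$. Also,

$$\mathbb E[Sg;|x|\le B]=(gq)(B)-(gq)(-B)\ge n^{-3\eta}\epsilon .$$

Replace $\mathbb E$ by $\mathbb E_n$ and then $Sg$ by $\lambda$. By Chebyshev's inequality and Lemma 1(i), this changes the left side by

$$\lesssim n^{5\eta}\sqrt\epsilon\,(n^{-1/2}+|\theta-\theta^*|)\lesssim n^{-4\eta}\epsilon .$$

Using $n^{-14\eta}g$ in (2) now gives $\ell(\theta)\ge\frac12n^{-17\eta}\epsilon-Ln^{-18\eta}\epsilon$. Thus $\min_\Theta\ell\gtrsim n^{-a-18\eta}$. Let $\eta\downarrow0$ and then $a\downarrow\alpha$.

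**Part (c).** The parameters in question satisfy $x\theta^\top\Psi'\ge-\kappa'x^2-C_0|x|$ for a constant $C_0$. Choose $\rho\in(\kappa',\kappa)$, and then $\eta$ so small that

$$\rho-\eta>\kappa',\qquad\rho+2\eta<\kappa,\qquad 1/(2\eta)-\kappa'>C_0^2/2 .$$

Take $W$ from Proposition 2 with $a=0$. Let $W_1=W\cdot(1+x^2/(\eta M)^2)^{\lceil\eta L\rceil}$ and $g=xW_1\in\mathcal P_{b-1}$. Then

$$\frac{S_\theta g}{W_1}\ge\begin{cases}\frac12+(\frac1{2\eta}-\kappa')x^2-C_0|x|,&|x|\le\eta M,\\[2pt](\rho-\eta-\kappa')x^2-C_0|x|,&\eta M\le|x|\le M.\end{cases}$$

Both bounds are positive for large $n$. So w.h.p. $S_\theta g>0$ on the whole sample, and scaling $g$ sends the objective to infinity. ∎

### A.5 A Positivity Lemma for the Fitted Ratio

In the rest of the paper, the model is either the Gaussian family or (4), and $1/2<\kappa<1$. In both cases $q$ is standard normal. Write

$$\epsilon=n^{-\alpha},\qquad w=w_\alpha,\qquad\|\cdot\|=\|\cdot\|_\alpha,\qquad\Delta=|\hat\theta-\theta^*|\lesssim\sqrt\epsilon .$$

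For $a<\alpha$ we have $w_a\le w\le n^{\alpha-a}w_a$. Let $a\uparrow\alpha$ in Proposition 1, Lemma 1 and (8). For polynomials $h$ of degree at most $b+O(1)$, this gives

$$\|h'\|+\|xh\|\lesssim\|h\|\lesssim\max_{[x_{\min},x_{\max}]}|h|w,\qquad\|h\|\lesssim\|Sh\|,\qquad|(\mathbb E_n-\mathbb E)h|\lesssim\epsilon\|h\|. \tag{10}$$

Applying (6) with $a=\alpha$ and $R\downarrow1$ gives

$$|h(Mz)|\lesssim n^{G_1(z)}\|h\|\quad\text{and}\quad|h(z)|\lesssim\sqrt\epsilon\,\|h\|\qquad(|z|\le2). \tag{11}$$

The second bound uses the continuity of $G_1$ and $G_1(0)=-\alpha/2$. Chebyshev's growth bound $|h(x)|\le|2x|^{\deg h}\max_{[-1,1]}|h|$, valid for $|x|\ge1$, also gives

$$\int_{|x|>L}|h|e^{-x^2/4}dx\le\|h\|/n. \tag{12}$$

Let $g$ be the maximizer in (2) at $\hat\theta$. By Lemma 3, $\|g\|\lesssim1$. Put $\lambda=S_{\hat\theta}g$, $r=1+\lambda$ and $\nu(h)=\mathbb E_n[h/r]$. The first-order conditions in $g$ and $\theta$ give

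$$\nu(S_{\hat\theta}u)=0\ \ (u\in\mathcal P_{b-1}),\qquad\nu(\Psi'g)=0,\qquad\nu(1)=1. \tag{13}$$

By definition, $\nu(\lambda h)=(\mathbb E_n-\nu)h$ for every $h$. In both models, $(1+x^2)^2\lambda$ is a polynomial.

**Lemma 4.** *There is a real rational function $m$ with the following properties.*

*(i) $m(z)=O(z^2)$ at infinity, and all poles of $m$ are real and lie in $2<|z|<L$. Also $|m|\lesssim1$ on $\{|z|\le2\}\cup\{|z|=2L\}$.*

*(ii) $H:=(1+x^2)^2\lambda m$ is a polynomial, and $\|H\|\lesssim1$.*

*(iii) $(\mathbb E-\nu)(\lambda\mu)\gtrsim\epsilon$, both for $\mu=m$ and for $\mu=m/(1+x^2)$.*

*Proof.* **Step 1: correcting the sign beyond the sample.** Put $x_+=x_{\max}+1/M$. Write $\{x\in(x_+,L):\lambda(x)<0\}$ as a finite union of maximal intervals $(s_j,t_j)$, and define

$$m_+(z)=\prod_j\frac{1-z/s_j}{1-z/t_j},$$

omitting the denominator if $t_j=L$. Each pole is simple and is a zero of $\lambda$. Moreover $\lambda m_+\ge0$ on $(x_+,L)$.

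For real $x<x_+$, the product telescopes to show that $m_+(x)$ lies between $1$ and $1-x/x_+$. For $|z|\le2$ or $|z|=2L$, a paired factor has modulus at most

$$\exp\int_{s_j}^{t_j}\frac{|z|\,ds}{s|s-z|}\le(t_j/s_j)^2 .$$

So $|m_+|\le L^2(1+2L)$ there.

Define $m_-$ symmetrically and let $m=m_+m_-$. Then (i) holds, and $1\lesssim m\lesssim1$ on $[x_{\min},x_{\max}]$. Part (ii) follows from (10).

**Step 2: reduction to the tails.** Let $h=\lambda\mu$. Fix $R\in(\sqrt\alpha,1)$ with $R>1/2$, and put $B=RM$. On the sample, $\xi:=\log r+1/r-1$ is nonnegative, and $\mathbb E_n\xi=\ell(\hat\theta)$. We have

$$-\nu(h)=\mathbb E_n[\mu\xi]-\mathbb E_n[\mu\log r].$$

On $|x|\le B$, use $\mu\log r\le h$. The other sample points have empirical mass $\lesssim n^{-R^2}$, and $\mu\log r\lesssim1$ at each of them. With Lemma 1(ii) and (7), this gives

$$(\mathbb E-\nu)h\ge\mathbb E_n[\mu\xi]+\mathbb E[h;|x|>B]-\epsilon n^{-c}.$$

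The first term is $\gtrsim\epsilon$ by Theorem 1(b). Put $y=h\phi$. By symmetry, it remains to prove

$$\int_B^\infty y\,dx\ge-\epsilon n^{-c}. \tag{14}$$

By (12), the range $x>L$ is negligible. By Step 1, $y\ge0$ on $(x_+,L)$. At sample points above $B$ we have $\lambda>-1$, so $y\ge-\mu\phi\ge-\epsilon n^{-c}$.

By (10), $|y'|\lesssim\epsilon$ above $B$. Lemma 1(iii) therefore gives $y\ge-\epsilon n^{-c}$ on all of $[B,(1-\eta)M]$, for each fixed $\eta>0$. Only the interval $I:=[(1-\eta)M,x_+]$ is left.

**Step 3: near the edge, $y$ is close to a polynomial of low degree.** Let $U(z)=G_1(z)-\operatorname{Re}z^2+\alpha$. By (11), $|y(Mz)|\lesssim\epsilon n^{U(z)}$ near $z=1$. The function $U$ vanishes on $[\sqrt\alpha,1]$. For real $t>1$, (5) gives

$$U(t)=-\int_1^t\gamma_s(t)\,dN(s)=O((t-1)^{3/2}).$$

The function $\zeta\mapsto U(1+\zeta^2)$ is harmonic in a right half-disc, vanishes on the imaginary axis and is invariant under conjugation. By Schwarz reflection it equals $\sum_{j\text{ odd}}c_j\operatorname{Re}\zeta^j$. The last display forces $c_1=0$. Hence $|U(z)|\le C_1|z-1|^{3/2}$ near $1$. Here and below, $C_1,\dots,C_4$ do not depend on $\eta$.

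For small $\eta$, it follows that w.h.p. $|y|\le\epsilon n^{C_2\eta^{3/2}}$ on the complex disc of radius $4\eta M$ about $M$. Let $Y$ be the Taylor polynomial of $y$ at $M$ of degree $\lceil C_3\eta^{3/2}L\rceil$. For $C_3$ large enough, Cauchy's estimates give

$$|y-Y|\le\epsilon n^{-c}\quad\text{on }I':=[(1-2\eta)M,(1+2\eta)M]\subset(B,L).$$

The $L^1$ Bernstein inequality [19, Chapter 8] states that every polynomial $P$ satisfies

$$\int_{-1}^1\sqrt{1-t^2}\,|P'|\,dt\le C\deg P\int_{-1}^1|P|\,dt$$

with an absolute constant $C$. Rescaling it to $I'$ gives

$$\int_I|Y'|\le C_4\sqrt\eta\,M\int_{I'}|Y|. \tag{15}$$

**Step 4: the gaps in the sample.** The map $x\mapsto-\log\Pr(x_1>x)$ has derivative at least $x$ and turns the data into standard exponential variables. Their spacings are distributed as $\mathcal E_j/j$, with i.i.d. standard exponential $\mathcal E_j$, and $\sup_j\mathcal E_j/j<\infty$ almost surely.

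So for any $\tau>0$ there is $A\ge1$, independent of $\eta$, with the following property. With probability at least $1-\tau-o(1)$, the sample cuts $I$ into pieces of length at most $A/M$. Each piece has a sample point as an endpoint, where $Y\ge-\epsilon n^{-c}$.

Choose $\eta$ with $AC_4\sqrt\eta\le1/2$. On $I'\setminus I$ we already have $Y\ge-\epsilon n^{-c}$. By (15), the negative part $Y_-$ satisfies

$$\int_{I'}Y_-\le\frac AM\int_I|Y'|+\epsilon n^{-c}\le\frac12\int_{I'}|Y|+\epsilon n^{-c}.$$

Since $Y=|Y|-2Y_-$, this proves (14) with probability at least $1-\tau-o(1)$. Claim (iii) does not involve $\tau$, so letting $\tau\downarrow0$ completes the proof. ∎

### A.6 Proof of Theorem 2

Let $\hat{\mathbb E}$ denote expectation under $p(\cdot\,;\hat\theta)$. In the Gaussian family, $S_{\hat\theta}\mathcal P_{b-1}$ is the whole mean-zero subspace of $\mathcal P_b$. By (13), $\nu=\hat{\mathbb E}$ on $\mathcal P_b$. In particular,

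$$0=\nu(\Psi'g)=\hat{\mathbb E}[\Psi'g]=-\hat{\mathbb E}[\Psi\lambda].$$

Thus $\hat{\mathbb E}[P\lambda]=0$ for every $P\in\mathcal P_2$.

Put $d:=(\mathbb E_n-\hat{\mathbb E})\Psi=\nu(\lambda\Psi)$. The MLE matches the sample mean of $\Psi$, and the mean map is a local diffeomorphism. So w.h.p. $|d|$ and $|\hat\theta-\hat\theta_{\rm MLE}|$ agree up to constant factors.

On $|x|\le L$ we have $|p(x;\hat\theta)-q(x)|\lesssim\Delta\phi$ and $\phi/w\le\sqrt\epsilon$. With (12), this gives

$$|(\hat{\mathbb E}-\mathbb E)h|\lesssim(\Delta\sqrt\epsilon+1/n)\|h\|\qquad(h\in\mathcal P_{b+2}). \tag{16}$$

*Upper bound.* Let $P\in\{1,x,x^2\}$. By (10) and (16), $|\mathbb E_n[P\lambda]|\lesssim\epsilon$. Also,

$$\nu(P\lambda)=\mathbb E_n[P\lambda]-\nu(P\lambda^2).$$

Taking $P=1$ gives $\nu(\lambda^2)\lesssim\epsilon$. Taking $P=x$ and $P=x^2$ then gives $|d|\lesssim\epsilon$. Consequently $\Delta\lesssim\epsilon+n^{-1/2}\le\sqrt\epsilon\,n^{-c}$.

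*Lower bound.* Let $h=\lambda m\in\mathcal P_{b+2}$. By Lemma 4, (16) and the improved bound on $\Delta$, we have $(\hat{\mathbb E}-\nu)h\gtrsim\epsilon$.

Expand $m(z)=m_2z^2+m_1z+O(1)$ at infinity. Cauchy's formula on $|z|=2L$ gives $|m_1|+|m_2|\lesssim1$. With $P=m_1x+m_2x^2$, the polynomial $h-P\lambda$ lies in $\mathcal P_b$. Hence

$$\epsilon\lesssim(\hat{\mathbb E}-\nu)h=(\hat{\mathbb E}-\nu)(P\lambda)=-(m_1,m_2)\,d\lesssim|d| .$$

This completes the proof. ∎

### A.7 Proof of Theorem 3

**Step 1: polynomial moments of $\nu$.** Let $h\in\mathcal P_b$ and write $h-\mathbb Eh=Su$ with $u\in\mathcal P_{b-1}$. By (10) and $\phi/w\le\sqrt\epsilon$, we have $|\mathbb Eh|\lesssim\sqrt\epsilon\|h\|$. Since $\|1\|=\epsilon^{-1/2}$, (10) also gives $\|u\|\lesssim\|h\|$. By (13),

$$|(\nu-\mathbb E)h|=|(\hat\theta-\theta^*)^\top\nu(\Psi'u)|\lesssim\Delta\,\nu(1/w)\,\|h\| .$$

Apply this to the polynomial $W$ of Proposition 2 with $a=\alpha$ and $\rho=1-\eta$. It lies in $\mathcal P_b$ and satisfies $n^{-2\eta}\le Ww\le n^{2\eta}$ on $[-M,M]$. Therefore

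$$\nu(1/w)\le n^{2\eta}\nu(W)\lesssim n^{4\eta}\big(\sqrt\epsilon+\Delta\,\nu(1/w)\big).$$

For small $\eta$ the last term is absorbed on the left. As $\eta$ is arbitrary, $\nu(1/w)\lesssim\sqrt\epsilon$. We conclude that

$$|(\nu-\mathbb E)h|\lesssim\Delta\sqrt\epsilon\,\|h\|\qquad(h\in\mathcal P_b). \tag{17}$$

**Step 2: the two extra statistics.** They are the imaginary and real parts of $\omega(x):=1/(x-\mathrm i)$. So $\nu(\omega'g)=0$ by (13). We have $S_{\hat\theta}(g\omega)=\lambda\omega+\omega'g$, and $(g-g(\mathrm i))\omega$ is a complex polynomial of degree at most $b-2$. Using (13) again,

$$(\mathbb E_n-\nu)\omega=\nu(\lambda\omega)=\nu(S_{\hat\theta}(g\omega))=g(\mathrm i)\,\nu(S_{\hat\theta}\omega).$$

The function $S_{\hat\theta}\omega$ is bounded, and its sample mean is $O_P(n^{-1/2}+\Delta)$. The KL divergence of the empirical measure from $\nu$ equals $\ell(\hat\theta)\lesssim\epsilon$. Pinsker's inequality thus gives $|\nu(S_{\hat\theta}\omega)|\lesssim\sqrt\epsilon$. By (11), $|g(\mathrm i)|\lesssim\sqrt\epsilon$. Hence

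$$|(\nu-\mathbb E)\omega|\lesssim\epsilon+n^{-1/2}. \tag{18}$$

**Step 3: partial fractions.** Let $h=\lambda m/(1+x^2)$. It is $O(x^b)$ at infinity, and its only poles are at $\pm\mathrm i$, of order at most three. So on the real line,

$$h=h_0+2\operatorname{Re}(c_1\omega+c_2\omega^2+c_3\omega^3),\qquad h_0\in\mathcal P_b .$$

The function $\lambda$ is the polynomial $g'+(\hat\theta_1+2\hat\theta_2x)g$ plus the term $(\hat\theta_3\psi_1'+\hat\theta_4\psi_2')g$. Only the second term contributes to $c_2$ and $c_3$, and $|\hat\theta_3|,|\hat\theta_4|\le\Delta$. Cauchy's formula on $|z-\mathrm i|=1/2$, with (11) and Lemma 4(i), gives

$$|c_1|\lesssim\sqrt\epsilon,\qquad|c_2|+|c_3|\lesssim\Delta\sqrt\epsilon .$$

Since $|\omega|\le1$ on $\mathbb R$, Lemma 4(ii) gives $\|h_0\|\lesssim1$. Lemma 4(iii), (17) and (18) now yield

$$\epsilon\lesssim(\mathbb E-\nu)h\lesssim\Delta\sqrt\epsilon+\sqrt\epsilon\,(\epsilon+n^{-1/2}).$$

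Because $0<\alpha<1$, the last term is at most $\epsilon n^{-c}$. Therefore $\Delta\gtrsim\sqrt\epsilon$, and Theorem 1(b) supplies the matching upper bound. ∎
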